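\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ov}{\mathbf{0}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Kv}{\mathbf{K}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Pv}{\mathbf{P}}
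\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\psiv}{\boldsymbol{\psi}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Global null control of the Leray-$\alpha$ model\\ at polynomial cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of driving the Leray-$\alpha$ model to rest in a smooth bounded domain of $\R^2$ or $\R^3$ with no-slip walls. The filter width $\alpha>0$ is fixed and the control is a force supported in an arbitrary nonempty open set. We prove that every initial state of finite energy can be steered exactly to zero in any time $T$, with a control whose $L^2$ norm is bounded polynomially in $1/T$, in the inverse of the viscosity $\nu$ and in the size of the state. The degree is universal, while the multiplicative constant depends on $\alpha$ and on the geometry. Thus, the nonlinear term removes the exponential cost $e^{c/(\nu T)}$ of the linearized problem. We also prove that, if part of the wall lies away from the control region, the cost over the unit ball of initial states grows at least like a power of $1/(\nu T)$. The upper and lower exponents are explicit but different.
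\end{abstract}

\section{Introduction. The main results}

Throughout the paper, $N\in\{2,3\}$ and $\Om\subset\R^N$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nv$. The control region is an arbitrary nonempty open set $\om\subset\Om$. For $T>0$, we put $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Vector fields and their spaces are written in boldface.

In his work on the Navier-Stokes equations, Leray~\cite{Leray} replaced the transporting velocity by a smoothed one. When the smoothing is performed by a Stokes resolvent of width $\alpha>0$, one obtains the Leray-$\alpha$ model of turbulence~\cite{CHOT}. With viscosity $\nu>0$ and a distributed control $\vv$, it reads
\begin{equation}\label{LA}
\left\{
\begin{array}{lll}
\yv_t-\nu\Delta\yv+(\zv\cdot\nabla)\yv+\nabla p=\vv1_\om & \hbox{in} & Q,\\
\zv-\alpha^2\Delta\zv+\nabla\pi=\yv & \hbox{in} & Q,\\
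\nabla\cdot\yv=0,\quad \nabla\cdot\zv=0 & \hbox{in} & Q,\\
\yv=\zv=\ov & \hbox{on} & \Sigma,\\
\yv(0)=\yv_0 & \hbox{in} & \Om.
\end{array}
\right.
\end{equation}

We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Om)$, and $\|\cdot\|_\om$, $\|\cdot\|_\Gamma$ for the $L^2$ norms on $\om$ and $\Gamma$. The parameter $\alpha$ is fixed. Unless otherwise indicated, the positive constants $c$, $C$, $C_1,\dots$ depend only on $\Om$, $\om$ and $\alpha$. The energy spaces are
\[
\Hv=\{\,\uv\in\Lv^2(\Om):\nabla\cdot\uv=0\ \hbox{in}\ \Om,\ \uv\cdot\nv=0\ \hbox{on}\ \Gamma\,\},
\qquad \Vv=\Hv\cap\Hv^1_0(\Om).
\]
Each $\yv_0\in\Hv$ and $\vv\in\Lv^2(\om\times(0,T))$ determine a unique velocity $\yv\in C^0([0,T];\Hv)\cap L^2(0,T;\Vv)$, see~\cite[Proposition~1]{AFS}. We call $\vv$ a \emph{null control} for $\yv_0$ if
\begin{equation}\label{null}
\yv(T)=\ov\quad\hbox{in}\quad\Om .
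\end{equation}

Araruna, Fern\'andez-Cara and Souza~\cite{AFS} proved that small initial states have null controls, bounded independently of $\alpha$. They left open the case of large states in a prescribed time. Since \eqref{LA} is meant to describe flows at high Reynolds number, the size of the controls matters as much as their existence. This leads to the following problem:
\begin{quote}\it
Can every $\yv_0\in\Hv$ be driven to zero at time $T$ and, if so, how large must the control be when $\nu$ and $T$ are small and $\yv_0$ is large?
\end{quote}

Let us recall what is known. For the Navier-Stokes equations, global controllability results were obtained by Coron~\cite{Coron} and by Coron, Marbach and Sueur~\cite{CMS} under slip conditions, and by Coron and Fursikov~\cite{CF} on closed surfaces. The no-slip case, raised by J.-L.~Lions, is solved in the recent preprints of Huang, Liu and Zhuo~\cite{HLZ} and of Liao, L\"u, Wang and Zhang~\cite{LLWZ}; see also~\cite{HLZZ}. To our knowledge, these works give no explicit rate for the cost in terms of $\nu$, $T$ and $\|\yv_0\|$. Global results for the one-dimensional Burgers-$\alpha$ system can be found in~\cite{ArFS}.

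The known rates for fluids enclosed by no-slip walls are exponential. Chaves-Silva and Lebeau~\cite{CSL} proved that the Stokes system with $\nu=1$ is null controllable at cost $e^{C/T}$. This is also the order of the cost for the heat equation~\cite{Miller}, and it cannot be improved (see Section~\ref{SecStokes}). Xiang~\cite{Xiang} obtained the same bound for the two-dimensional Navier-Stokes equations, with data of size $e^{-C/T}$. Transport is known to lower the cost as $\nu\to0^+$ when it sweeps the whole domain through the control region. See~\cite{CG,GL} for linear scalar equations, \cite{GG} for the Burgers equation and~\cite{BP} for a Stokes system with a constant drift. In~\eqref{LA}, however, the drift vanishes on $\Gamma$, and no smooth drift of this kind can carry all the fluid near the wall to an interior region.

Our first main result shows that the cost is nevertheless polynomial:

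\begin{thm}\label{T-upper}
There exists $C=C(\Om,\om,\alpha)$ such that, for all $\nu>0$, $T>0$ and $\yv_0\in\Hv$, one can find a control $\vv\in\Lv^2(\om\times(0,T))$ for which the solution to~\eqref{LA} satisfies~\eqref{null} and
\begin{equation}\label{upper}
\|\vv\|_{\Lv^2(\om\times(0,T))}\le C\,\nu^{3/2}\left(1+\frac{\|\yv_0\|}{\nu}+\frac1{\nu T}\right)^{90}.
\end{equation}
\end{thm}

Here, $\|\yv_0\|/\nu$ plays the role of the Reynolds number. Our second main result says that some power of $1/(\nu T)$ is unavoidable. Let us introduce the cost
\[
\cK(\nu,T):=\sup_{\yv_0\in\Hv,\ \|\yv_0\|\le1}\ \inf\left\{\,\|\vv\|_{\Lv^2(\om\times(0,T))}:\vv\ \hbox{is a null control for}\ \yv_0\,\right\}.
\]

\begin{thm}\label{T-lower}
Assume that $\Gamma\not\subset\overline\om$. There exists $c=c(\Om,\om,\alpha)>0$ such that, for all $\nu,T\in(0,1]$ with $\nu T\le c$,
\[
\cK(\nu,T)\ge c\,\nu^{-1/9}\,T^{-19/18}.
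\]
\end{thm}

Under the assumptions of Theorem~\ref{T-lower}, we thus have
\begin{equation}\label{two-sided}
c\,(\nu T)^{-1/9}\le\cK(\nu,T)\le C\,(\nu T)^{-90}.
\end{equation}
In other words, as $\nu T\to0$, the logarithm of the cost is of order $\log(1/(\nu T))$. For the linearized system it is at least of order $1/(\nu T)$. We do not claim that either exponent in~\eqref{two-sided} is optimal, nor that the constants are uniform as $\alpha\to0^+$.

Theorem~\ref{T-upper} will be deduced from our third main result. It provides a time-periodic feedback of polynomial size that damps the flow outside $\om$ at any prescribed rate:

\begin{thm}\label{T-stab}
Let $\nu=1$. There exist a finite-dimensional space $\Ev$ of divergence-free fields in $C^\infty_c(\om)^N$ and positive constants $\mu_0$, $c$ and $C$, depending only on $\Om$, $\om$ and $\alpha$, with the following property. For each $\mu\ge\mu_0$, there are $t_*\in(0,1/\mu]$, $\kappa\in(0,\mu^{24}]$ and a smooth $t_*$-periodic function $\Yv:\R\to\Ev$ with $\Yv(0)=\ov$ such that, if $\yv_0\in\Hv$ and $\|\yv_0\|\le c\,\mu^{1/2}$, the solution to~\eqref{LA} with the feedback
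\begin{equation}\label{feedback}
\vv=\Yv_t-\Delta\Yv+(\zv\cdot\nabla)\Yv-\kappa(\yv-\Yv)
\end{equation}
satisfies
\[
\|\yv(t)-\Yv(t)\|\le3e^{-\mu t}\|\yv_0\|\quad\hbox{and}\quad\|\vv(t)\|_\om\le C\mu^{45}\qquad\forall t\ge0 .
\]
\end{thm}

The starting point of the proofs is the nonlocal character of the filter. A divergence-free field $\Yv$ supported in $\om$ can be maintained by the control, but its filtered velocity extends over the whole of $\Om$ and stirs the remainder $\uv=\yv-\Yv$. Moreover, the stretching term $(\zv\cdot\nabla)\Yv$ is supported in $\om$ and can be cancelled. Hence the stirring never increases the energy of $\uv$, however strong it is. We have to show that it speeds up the decay of $\uv$ by a power of its amplitude. There are two difficulties:

\begin{itemize}
\item The drifts degenerate on $\Gamma$ and, near $\Gamma$, the pressure is not a lower order term. We overcome this with a weighted positive commutator inequality (Proposition~\ref{P-weighted}). The weights are chosen so that the leading pressure terms of several drifts add up to a Rellich identity with the favorable sign.

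\item Stirring has to last for a large number of turnover times, over which Gronwall's Lemma would give exponential losses. We avoid them by averaging over all sequences of short pulses. Slow decay would produce a Hilbert-Schmidt operator that almost commutes with every pulse, and this is excluded quantitatively in Proposition~\ref{P-commute}.
\end{itemize}

Several ingredients have well-known origins. The use of a large auxiliary trajectory is Coron's return method~\cite{Coron}, and shifting the state by a directly controlled field is standard in the approach of Agrachev and Sarychev~\cite{AS}. Enhancement of dissipation by a large skew-adjoint term was studied by Constantin, Kiselev, Ryzhik and Zlato\v{s}~\cite{CKRZ}. For related results, see~\cite{KNRT} (scalars in controlled flows on the torus), \cite{Luo} (fluids with transport noise on the torus) and~\cite{Kumar} (passive vectors with pressure). Almost invariant Hilbert-Schmidt operators are a classical tool in representation theory~\cite{Bekka}.

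The plan is the following. Section~\ref{Sec2} collects preliminary material. In Section~\ref{Sec3}, we study the drifts that can be generated from $\om$ and prove the two propositions just mentioned. Theorems~\ref{T-upper} and~\ref{T-stab} are proved in Section~\ref{Sec4}, and Theorem~\ref{T-lower} in Section~\ref{Sec5}. Section~\ref{Sec6} contains comments and open problems.

\section{Preliminaries}\label{Sec2}

In this section and in Sections~\ref{Sec3} and~\ref{Sec4}, we take $\nu=1$. The general case will be recovered by scaling.

\subsection{The Stokes operator, the filter and the distance to the wall}

Let $\Pv$ be the orthogonal projector of $\Lv^2(\Om)$ onto $\Hv$. It is also bounded on $\Hv^1(\Om)$. Let $\Av=-\Pv\Delta$ be the Stokes operator, with domain $\Vv\cap\Hv^2(\Om)$. By~\cite{FM}, one has $D(\Av^{r/2})=\Hv\cap\Hv^r(\Om)$ for $0\le r<1/2$, with equivalent norms. In particular,
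\begin{equation}\label{frac}
\|\Av^{1/5}\wv\|\le C\|\wv\|_{\Hv^1}\qquad\forall\wv\in\Hv\cap\Hv^1(\Om).
\end{equation}
In~\eqref{LA} we have $\zv=\Kv\yv$, where $\Kv:=(\Id+\alpha^2\Av)^{-1}$ satisfies
\begin{equation}\label{filter}
\|\Kv\yv\|_{\Lv^\infty}+\|\Kv\yv\|_{\Hv^2}\le C\|\yv\|.
\end{equation}
More generally, for $\fv\in\Hv^{-1}(\Om)$, we denote by $\Kv\fv\in\Vv$ the weak solution to $\zv-\alpha^2\Delta\zv+\nabla\pi=\fv$. We will use the classical local and global regularity theory for this stationary problem, see~\cite[Chapter~IV]{Galdi}.

We fix a function $d\in C^\infty(\overline\Om)$, positive in $\Om$ and equal to $\mathrm{dist}(\cdot\,,\Gamma)$ in a tubular neighborhood of $\Gamma$, which we call the \emph{collar}. We set $\ev:=\nabla d$, so that $|\ev|=1$ in the collar and $\ev=-\nv$ on $\Gamma$. Hardy's inequalities read
\begin{equation}\label{Hardy}
\|f/d\|\le C\|\nabla f\|\quad\forall f\in H^1_0(\Om),\qquad
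\|f/d^2\|\le C\|f\|_{H^2}\quad\forall f\in H^2_0(\Om).
\end{equation}
Let $\bv$ be a smooth field supported in the collar, with $\bv\cdot\ev=0$, and put $\tilde b_i=\sum_k\partial_k(b_ie_k-e_ib_k)$. For any smooth $F:\R\to\R$, the field
\begin{equation}\label{lift}
F'(d)\,\bv+F(d)\,\tilde\bv
\end{equation}
is divergence-free, since its components are $\sum_k\partial_k[F(d)(b_ie_k-e_ib_k)]$.

\subsection{Transport with pressure}

Let us introduce the space of drifts
\[
\cZ:=\{\,\Zv\in C^\infty(\overline\Om)^N:\nabla\cdot\Zv=0\ \hbox{in}\ \Om,\ \Zv=\ov\ \hbox{on}\ \Gamma\,\}.
\]
In this subsection, $\Zv\in\cZ$ is given and the constants may depend on it. For $\uv\in\Lv^2(\Om)$, let $p[\uv]\in H^1(\Om)$ be the solution with zero mean to
\begin{equation}\label{pressure}
(\nabla p[\uv],\nabla\phi)=-((\uv\cdot\nabla)\Zv,\nabla\phi)\qquad\forall\phi\in H^1(\Om).
\end{equation}
The mapping $\uv\mapsto\nabla p[\uv]=(\Pv-\Id)((\uv\cdot\nabla)\Zv)$ is bounded on $\Lv^2(\Om)$ and on $\Hv^1(\Om)$. Therefore, the equation
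\begin{equation}\label{inviscid}
\uv_s+(\Zv\cdot\nabla)\uv+\nabla p[\uv]=\ov
\end{equation}
is a bounded perturbation of a transport equation. It defines a strongly continuous group $U(s)$ on both spaces.

If $\uv$ solves~\eqref{inviscid} and $\phi=\phi(\xv,s)$ is smooth, then $\frac{d}{ds}(\uv,\nabla\phi)=(\uv,\nabla(\phi_s+\Zv\cdot\nabla\phi))$. Taking $\phi$ transported by $\Zv$, we see that $U(s)$ preserves $\Hv$. For $\uv\in\Hv\cap\Hv^1(\Om)$, both $((\Zv\cdot\nabla)\uv,\nabla\phi)$ and $((\uv\cdot\nabla)\Zv,\nabla\phi)$ are equal to $-\sum_{i,k}\int_\Om Z_iu_k\,\partial_{ik}\phi$. Consequently,
\[
(\Zv\cdot\nabla)\uv+\nabla p[\uv]=\Pv((\Zv\cdot\nabla)\uv)=:B\uv .
\]
The operator $B$ is skew-symmetric on $\Hv\cap\Hv^1(\Om)$, so $U(s)$ is unitary on $\Hv$.

For $\uv\in\Vv$ and $0\le s\le1$, we have
\begin{equation}\label{U-bounds}
\|U(s)\uv\|_{\Hv^1}\le C\|\nabla\uv\|,\qquad\|U(s)\uv-\uv\|\le Cs\|\nabla\uv\|.
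\end{equation}
In general, $U(s)\uv$ does not belong to $\Vv$. Indeed, the flow of $\Zv$ fixes every point of $\Gamma$, and Duhamel's formula gives
\begin{equation}\label{slip}
U(s)\uv=-\nabla\int_0^sp[U(\sigma)\uv]\,d\sigma\quad\hbox{on }\Gamma,\qquad\forall\uv\in\Vv.
\end{equation}

To each weight $w\in C^\infty(\overline\Om)$, of arbitrary sign, we associate the bounded quadratic form on $\Hv$
\begin{equation}\label{comm}
\cC(\Zv,w;\uv):=\int_\Om(\Zv\cdot\nabla w)|\uv|^2+2\int_\Om p[\uv]\,\uv\cdot\nabla w .
\end{equation}
The last term can also be written as $-2\int_\Om w\,\uv\cdot\nabla p[\uv]$. It follows from~\eqref{inviscid} that
\begin{equation}\label{comm-der}
\frac{d}{ds}\int_\Om w\,|U(s)\uv|^2=\cC(\Zv,w;U(s)\uv)\qquad\forall\uv\in\Hv.
\end{equation}

Finally, we can write $\Zv=d\,\av$ with $\av\in C^\infty(\overline\Om)^N$. Since $\av\cdot\ev=-d\,\nabla\cdot\av$, the field $\av$ is tangent to $\Gamma$. We call $\av|_\Gamma$ the \emph{wall shear} of $\Zv$. The next lemma identifies the leading part of the pressure.

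\begin{lemma}\label{L-pressure}
For $\uv\in\Hv$, let $q\in H^2(\Om)$ be the solution with zero mean to
\begin{equation}\label{q}
-\Delta q=\uv\cdot\ev\ \hbox{ in }\Om,\qquad\partial_\nv q=0\ \hbox{ on }\Gamma .
\end{equation}
Then $\|q\|_{H^1}+\|p[\uv]-\av\cdot\nabla q\|_{H^1}\le C\|d\,\uv\|$. In particular, $\|p[\uv]\|\le C\|d\,\uv\|$.
\end{lemma}

\begin{proof}
Since $\uv$ is orthogonal to gradients, $(\uv\cdot\ev,\phi)=-(d\,\uv,\nabla\phi)$ for all $\phi\in H^1(\Om)$. Hence~\eqref{q} is solvable and $\|\nabla q\|\le\|d\,\uv\|$.

Let $\phi$ be smooth. From $(\uv\cdot\nabla)\Zv=(\uv\cdot\ev)\av+d\,(\uv\cdot\nabla)\av$ and~\eqref{pressure}, we get
\[
(\nabla p[\uv],\nabla\phi)=\int_\Om\Delta q\ \av\cdot\nabla\phi+O(\|d\,\uv\|\,\|\nabla\phi\|).
\]
We integrate by parts twice, using first $\partial_\nv q=0$ and then $\av\cdot\nv=0$. Up to errors $O(\|\nabla q\|\,\|\nabla\phi\|)$, the last integral is successively equal to
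\[
-\sum_{i,k}\int_\Om a_i\,\partial_kq\,\partial_{ik}\phi,\qquad
\sum_{i,k}\int_\Om a_i\,\partial_{ik}q\,\partial_k\phi,\qquad
(\nabla(\av\cdot\nabla q),\nabla\phi).
\]
Thus, $r:=p[\uv]-\av\cdot\nabla q$ satisfies $\|\nabla r\|\le C\|d\,\uv\|$. Its mean is $O(\|\nabla q\|)$, and the lemma follows.
\end{proof}

\subsection{A Carleman inequality and local null controllability}

From now on, we fix three concentric open balls $\om_2\Subset\om_1\Subset\om_0\Subset\om$. The following is a particular case of the Carleman inequality of Imanuvilov and Puel~\cite{IP}:

\begin{thm}\label{T-IP}
There exist $\tau_0,C>0$ and $\varphi\in C^\infty(\overline\Om)$, with $\varphi=1$ on $\Gamma$, $\varphi>1$ in $\Om$ and $\nabla\varphi\neq\ov$ in $\overline\Om\setminus\om_2$, such that the following holds. If $g\in H^1(\Om)$ has compact support in $\Om\setminus\overline\om_2$ and $\Delta g=f_0+\nabla\cdot\fv$, with $f_0\in L^2(\Om)$ and $\fv\in\Lv^2(\Om)$, then
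\[
\int_\Om e^{2\tau\varphi}|\nabla g|^2\le C\tau\int_\Om e^{2\tau\varphi}\left(|f_0|^2+|\fv|^2\right)\qquad\forall\tau\ge\tau_0.
\]
\end{thm}

We also need the result of Chaves-Silva and Lebeau~\cite{CSL}:

\begin{thm}\label{T-CSL}
There exists $C_0=C_0(\Om,\om)$ such that, for all $T\in(0,1]$ and $\yv_0\in\Hv$, there is a control $\vv$ with $\|\vv\|_{\Lv^2(\om\times(0,T))}\le e^{C_0/T}\|\yv_0\|$ for which the solution to $\yv_t+\Av\yv=\Pv(\vv1_\om)$, $\yv(0)=\yv_0$, vanishes at time $T$.
\end{thm}

A standard iteration in time (see for instance~\cite{Marbach}) turns this into a local result for~\eqref{LA} with an explicit radius:

\begin{lemma}\label{L-local}
There exists $C_*$ such that, for all $T\in(0,1]$, each $\yv_0\in\Hv$ with $\|\yv_0\|\le e^{-C_*/T}$ has a null control for~\eqref{LA} of norm at most $1$.
\end{lemma}

\begin{proof}
Let us apply to~\eqref{LA} the control furnished by Theorem~\ref{T-CSL} on an interval of length $\tau\le1$. The energy estimate gives $\|\yv\|_{L^\infty(\Hv)}+\|\yv\|_{L^2(\Vv)}\le Ce^{C_0/\tau}\|\yv_0\|$. By Duhamel's formula and~\eqref{filter},
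\[
\|\yv(\tau)\|\le\int_0^\tau\|(\Kv\yv\cdot\nabla)\yv\|\,dt\le e^{C_1/\tau}\|\yv_0\|^2
\]
for some $C_1\ge\max\{1,C_0\}$.

We repeat this on consecutive intervals of lengths $\tau_k=(T/3)(2/3)^k$, $k\ge0$, whose sum is $T$. Let $\yv_k$ be the state at the beginning of the $k$-th interval. If $\|\yv_k\|\le e^{-2C_1/\tau_k}$, then $\|\yv_{k+1}\|\le e^{-3C_1/\tau_k}=e^{-2C_1/\tau_{k+1}}$. With $C_*=6C_1$, these bounds hold for all $k$. The $k$-th control has norm at most $e^{-C_1/\tau_k}\le\tau_k$, so the whole control has norm at most $1$. By continuity, $\yv(T)=\lim_k\yv_k=\ov$.
\end{proof}

\section{The drifts generated from the control region}\label{Sec3}

The drifts at our disposal form the following subspace of $\cZ$:
\[
\cZ_\om:=\{\,\Kv\Yv:\Yv\in C^\infty_c(\om)^N,\ \nabla\cdot\Yv=0\,\}.
\]
Given drifts $\Zv_j$, we denote by $p_j[\uv]$, $U_j$, $B_j$ and $\av_j$ the associated objects, and we often write $p_j$ for $p_j[\uv]$. We will use two seminorms on $H^1(\Om)$. The first, $[p]_0$, is the distance in $L^2(\om_0)$ from $p$ to the constants. The second, $[p]_\Gamma$, is the distance in $L^2(\Gamma)$ from $p|_\Gamma$ to the functions that are constant on each component of $\Gamma$.

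The main estimate of the paper is the following:

\begin{propo}\label{P-weighted}
There exist $\Zv_1,\dots,\Zv_J\in\cZ_\om$, $w_1,\dots,w_J\in C^\infty(\overline\Om)$ and $C>0$ such that, for all $\uv\in\Hv$,
\begin{equation}\label{weighted}
\int_\Om d\,|\uv|^2\le\sum_{j=1}^J\cC(\Zv_j,w_j;\uv)
+C\|\uv\|\Bigl(\|\uv\|_\om+\sum_{j=1}^J\bigl([p_j]_0+[p_j]_\Gamma\bigr)\Bigr).
\end{equation}
\end{propo}

The proof occupies the next three subsections.

\subsection{A property of the Runge kind}

\begin{lemma}\label{L-jets}
For any $\xv_0\in\overline\Om$ and any $\Zv\in\cZ$, there exists an element of $\cZ_\om$ whose derivatives of order at most $2$ at $\xv_0$ coincide with those of $\Zv$.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear form that depends only on the derivatives of order at most $2$ at $\xv_0$ and vanishes on $\cZ_\om$. By finite-dimensional duality, it suffices to prove that $\ell$ vanishes on $\cZ$.

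If $\fv\in\Hv^{-1}(\Om)$ vanishes in $\Om\cap B(\xv_0,r)$, local regularity shows that $\Kv\fv$ is smooth near $\xv_0$, up to the boundary, and $|\ell(\Kv\fv)|\le C_r\|\fv\|_{\Hv^{-1}}$. Hence there is a field $\wv$ on $\Om\setminus\{\xv_0\}$ such that
\[
\ell(\Kv\fv)=(\wv,\fv)\quad\hbox{for all $\fv\in\Lv^2(\Om)$ that vanish near $\xv_0$},
\]
and $\chi\wv\in\Hv^1_0(\Om)$ for every smooth $\chi$ that vanishes near $\xv_0$. We now make three choices of $\fv$.
\begin{itemize}
\item Taking $\fv=\nabla\phi$ with $\phi\in C_c^\infty(\Om\setminus\{\xv_0\})$, we get $\nabla\cdot\wv=0$.
\item Taking $\fv=\psiv-\alpha^2\Delta\psiv$ with $\psiv\in C_c^\infty(\Om\setminus\{\xv_0\})^N$ divergence-free, we get $(1-\alpha^2\Delta)\curl\wv=0$. Thus, $\curl\wv$ is analytic in the connected set $\Om\setminus\{\xv_0\}$.
\item Taking $\fv\in C^\infty_c(\om\setminus\{\xv_0\})^N$ divergence-free, we get $\curl\wv=0$ in $\om\setminus\{\xv_0\}$.
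\end{itemize}
It follows that $\curl\wv=0$ in $\Om\setminus\{\xv_0\}$. The extension of $\wv$ by zero belongs to $\Hv^1_{\rm loc}(\R^N\setminus\{\xv_0\})$ and has zero divergence and zero curl. It is therefore harmonic in $\R^N\setminus\{\xv_0\}$. As it vanishes outside $\overline\Om$, we conclude that $\wv=\ov$.

Now, let $\Zv\in\cZ$. Put $\fv=\Zv-\alpha^2\Delta\Zv-\xiv$, where the constant vector $\xiv$ is such that $\fv(\xv_0)=\ov$. Since $\xiv$ is a gradient, $\Kv\fv=\Zv$. Let $\chi\in C^\infty_c(\R^N)$ be equal to $1$ near the origin and set $\fv_\eps=(1-\chi((\cdot-\xv_0)/\eps))\fv$. Because $\fv(\xv_0)=\ov$, we have $\fv_\eps\to\fv$ in $\Wv^{1,4}(\Om)$. Then $\Kv\fv_\eps\to\Zv$ in $\Wv^{3,4}(\Om)\subset C^2(\overline\Om)^N$, and $\ell(\Zv)=\lim_{\eps\to0}\ell(\Kv\fv_\eps)=0$.
\end{proof}

\begin{lemma}\label{L-frame}
There exist finitely many $\Zv_j=d\,\av_j\in\cZ_\om$ and $w_j\in C^\infty(\overline\Om)$ such that
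\begin{equation}\label{frame}
\sum_j\av_j\otimes\nabla w_j=\Id-\ev\otimes\ev\quad\hbox{on }\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Formula~\eqref{lift} with $F(d)=d^2/2$ shows that every smooth tangent field on $\Gamma$ is the wall shear of an element of $\cZ$. The $1$-jet of the wall shear at a point of $\Gamma$ is determined by the derivatives of order at most $2$ of the drift at this point. By Lemma~\ref{L-jets} and the compactness of $\Gamma$, we can choose finitely many $\Zv_j\in\cZ_\om$ such that, at every $\xv\in\Gamma$, the $1$-jets of the $\av_j|_\Gamma$ span all the $1$-jets of tangent fields.

We now reduce~\eqref{frame} to an algebraic system, as in Nash's treatment of isometric embeddings. A surjective morphism of vector bundles has a smooth right inverse. Hence there exist $w_j\in C^\infty(\Gamma)$ such that
\[
\sum_jw_j(\xv)\,\av_j(\xv)=\ov,\qquad\sum_jw_j(\xv)\,\partial_{\xiv}\av_j(\xv)=-\xiv\qquad\forall\xv\in\Gamma,\ \forall\xiv\in T_\xv\Gamma .
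\]
Differentiating the first identity and using the second one, we find that $\sum_j(\partial_{\xiv}w_j)\av_j=\xiv$. It remains to extend the $w_j$ to $\overline\Om$ with $\partial_\nv w_j=0$ on $\Gamma$.
\end{proof}

\subsection{The estimate near the wall}

\begin{lemma}\label{L-wall}
Let $\Zv_j$ and $w_j$ be furnished by Lemma~\ref{L-frame}. There exists $C_2$ such that, for all $\uv\in\Hv$,
\[
\int_\Om d\,|\uv|^2\le\sum_j\cC(\Zv_j,w_j;\uv)+C_2\|d\,\uv\|^2+C_2\|\uv\|\sum_j[p_j]_\Gamma .
\]
\end{lemma}

\begin{proof}
Identity~\eqref{frame} holds in $\Om$ up to an error $O(d)$. Taking the trace of these matrices, we obtain
\begin{equation}\label{w0}
\sum_j\int_\Om(\Zv_j\cdot\nabla w_j)|\uv|^2=(N-1)\int_\Om d\,|\uv|^2+O(\|d\,\uv\|^2).
\end{equation}
To handle the pressure terms, we use Lemma~\ref{L-pressure} and write
\[
p_j=\av_j\cdot\nabla q+r_j,\qquad\|q\|_{H^1}+\|r_j\|_{H^1}\le C\|d\,\uv\|.
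\]
Notice that $q$ does not depend on $j$.

\smallskip
\textsc{$\bullet$ The leading part.} By~\eqref{frame}, \eqref{q} and the identity $(\uv,\nabla q)=0$,
\begin{align*}
\sum_j\int_\Om(\av_j\cdot\nabla q)\,\uv\cdot\nabla w_j
&=-\int_\Om(\uv\cdot\ev)(\ev\cdot\nabla q)+O(\|d\,\uv\|^2)\\
&=\int_\Om\Delta q\ \ev\cdot\nabla q+O(\|d\,\uv\|^2).
\end{align*}
Since $\partial_\nv q=0$, the last integral equals $-\frac12\int_\Om\ev\cdot\nabla|\nabla q|^2+O(\|\nabla q\|^2)$. As $\ev\cdot\nv=-1$ on $\Gamma$, another integration by parts gives
\begin{equation}\label{w1}
\sum_j\int_\Om(\av_j\cdot\nabla q)\,\uv\cdot\nabla w_j=\frac12\|\nabla q\|_\Gamma^2+O(\|d\,\uv\|^2).
\end{equation}

\textsc{$\bullet$ The remainder.} Let $\zeta$ be a smooth function supported in the collar and equal to $1$ near $\Gamma$. For $\xv$ in the collar, let $\bar\xv$ be the nearest point of $\Gamma$. For a function $f$ with a trace on $\Gamma$, put $\bar f(\xv)=f(\bar\xv)$. Hardy's inequality along the normals yields $\|(r_j-\zeta\bar r_j)/d\|\le C\|r_j\|_{H^1}$. Therefore,
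\begin{equation}\label{w2}
\int_\Om r_j\,\uv\cdot\nabla w_j=\int_\Om\zeta\,\bar r_j\,\uv\cdot\nabla w_j+O(\|d\,\uv\|^2).
\end{equation}
Let $c_j$ be the orthogonal projection of $p_j|_\Gamma$ onto the locally constant functions. On $\Gamma$, we have
\[
r_j=(p_j-c_j)+c_j-\av_j\cdot\nabla q ,
\]
and we estimate the three contributions separately. The first one satisfies
\begin{equation}\label{w3}
\Bigl|\int_\Om\zeta\,(\bar p_j-\bar c_j)\,\uv\cdot\nabla w_j\Bigr|\le C\|\uv\|\,[p_j]_\Gamma .
\end{equation}

For the second one, observe that $\|c_j\|_\Gamma\le\|p_j\|_\Gamma\le C(\|d\,\uv\|+\|\nabla q\|_\Gamma)$. Also, $\uv$ is orthogonal to $\nabla(\zeta\bar c_jw_j)$ and $d$ is bounded from below on $\supp\nabla\zeta$. Hence
\begin{equation}\label{w4}
\Bigl|\int_\Om\zeta\,\bar c_j\,\uv\cdot\nabla w_j\Bigr|=\Bigl|\int_\Om\bar c_j\,w_j\,\uv\cdot\nabla\zeta\Bigr|\le C\|d\,\uv\|\left(\|d\,\uv\|+\|\nabla q\|_\Gamma\right).
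\end{equation}

For the third one, recall that $\nabla q$ is tangent on $\Gamma$ and that $q|_\Gamma\in H^1(\Gamma)$. Using~\eqref{frame} again, we see that
\[
\sum_j(\av_j\cdot\nabla q)(\bar\xv)\,\nabla w_j(\xv)=\nabla q(\bar\xv)+O(d\,|\nabla q(\bar\xv)|)=\nabla\bar q(\xv)+O(d\,|\nabla q(\bar\xv)|).
\]
Moreover, $\int_\Om\zeta\,\uv\cdot\nabla\bar q=-\int_\Om\bar q\,\uv\cdot\nabla\zeta$ and $\|q\|_\Gamma\le C\|d\,\uv\|$. It follows that
\begin{equation}\label{w5}
\Bigl|\sum_j\int_\Om\zeta\ \overline{\av_j\cdot\nabla q}\ \uv\cdot\nabla w_j\Bigr|\le C\|d\,\uv\|\left(\|d\,\uv\|+\|\nabla q\|_\Gamma\right).
\end{equation}

Gathering~\eqref{w0}--\eqref{w5}, we arrive at
\begin{align*}
\sum_j\cC(\Zv_j,w_j;\uv)\ge{}&(N-1)\int_\Om d\,|\uv|^2+\|\nabla q\|_\Gamma^2\\
&-C\|d\,\uv\|\left(\|d\,\uv\|+\|\nabla q\|_\Gamma\right)-C\|\uv\|\sum_j[p_j]_\Gamma ,
\end{align*}
and Young's inequality ends the proof.
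\end{proof}

\subsection{The estimate in the interior}

\begin{lemma}\label{L-int}
Let $S\subset\Om$ be compact and let $\eta>0$. There exist finitely many $\Zv_j\in\cZ_\om$ and $w_j\in C_c^\infty(\Om)$ and a constant $C_{S,\eta}$ such that, for all $\uv\in\Hv$,
\[
\int_S|\uv|^2\le\sum_j\cC(\Zv_j,w_j;\uv)+\eta\|d\,\uv\|^2+C_{S,\eta}\Bigl(\|\uv\|_\om^2+\sum_j[p_j]_0^2\Bigr).
\]
\end{lemma}

\begin{proof}
In this proof, the constants may depend on $S$. Let $\varphi$ be as in Theorem~\ref{T-IP}, and choose $1<b'<b$ with $\varphi\ge b$ on $S$. Let $\chi\in C^\infty_c(\Om\setminus\overline\om_2)$ be equal to $1$ on $\{\varphi\ge b'\}\setminus\om_1$. Then
\begin{equation}\label{suppchi}
\supp\nabla\chi\subset\{\varphi\le b'\}\cup\om_0 .
\end{equation}
By Lemma~\ref{L-jets} and compactness, there are finitely many $\Zv_j\in\cZ_\om$ whose values span $\R^N$ at every point of $\supp\chi$. Thus, $\nabla\varphi=\sum_jf_j\Zv_j$ near $\supp\chi$ for some smooth functions $f_j$.

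Here, we normalize $p_j$ to have zero mean in $\om_0$. This changes neither the forms~\eqref{comm} nor the estimate $\|p_j\|\le C\|d\,\uv\|$. For large $\tau$, let us set
\[
w_j=\chi^2e^{2\tau\varphi}f_j,\qquad I=\int_\Om\chi^2e^{2\tau\varphi}|\uv|^2,\qquad
E=\int_{\supp\nabla\chi}e^{2\tau\varphi}\Bigl(|\uv|^2+\sum_j|p_j|^2\Bigr).
\]
Since $\nabla\cdot\Zv_j=0$ and $\nabla\varphi\ne\ov$ on $\supp\chi$, we have
\begin{equation}\label{i1}
\sum_j\Zv_j\cdot\nabla w_j=\nabla\cdot(\chi^2e^{2\tau\varphi}\nabla\varphi)\ge e^{2\tau\varphi}\left(c\tau\chi^2-C|\nabla\chi|^2\right).
\end{equation}
On the other hand, with $\gv_j=(\uv\cdot\nabla)\Zv_j$, equation~\eqref{pressure} gives $\Delta p_j=-\nabla\cdot\gv_j$ and
\[
\Delta(\chi p_j)=\nabla\cdot(2p_j\nabla\chi-\chi\gv_j)+\gv_j\cdot\nabla\chi-p_j\Delta\chi .
\]
Theorem~\ref{T-IP} implies $\|\chi e^{\tau\varphi}\nabla p_j\|^2\le C\tau(I+E)$, whence
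\begin{equation}\label{i2}
\Bigl|\int_\Om w_j\,\uv\cdot\nabla p_j\Bigr|\le CI^{1/2}\|\chi e^{\tau\varphi}\nabla p_j\|\le C\tau^{1/2}(I+E).
\end{equation}
From~\eqref{i1} and~\eqref{i2}, we get $\sum_j\cC(\Zv_j,w_j;\uv)\ge c\tau I-C\tau^{1/2}(I+E)$. Consequently, for all large $\tau$,
\[
I\le\frac2{c\tau}\sum_j\cC(\Zv_j,w_j;\uv)+E .
\]

Now, $d$ is bounded from below on $\supp\chi$. In view of~\eqref{suppchi}, we have
\[
I\ge e^{2\tau b}\int_{S\setminus\om_0}|\uv|^2,\qquad
E\le Ce^{2\tau b'}\|d\,\uv\|^2+C_\tau\Bigl(\|\uv\|^2_\om+\sum_j[p_j]_0^2\Bigr),
\]
with $C$ independent of $\tau$. It suffices to fix $\tau$ so large that $Ce^{-2\tau(b-b')}\le\eta$ and to multiply the $w_j$ by $2e^{-2\tau b}/(c\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P-weighted}]
Let us put $X=\int_\Om d\,|\uv|^2$, $D=\max d$ and $S=\{d\ge1/(4C_2)\}$. Then
\[
C_2\|d\,\uv\|^2\le\frac14X+C_2D^2\int_S|\uv|^2 .
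\]
We bound the last integral by Lemma~\ref{L-int} with $\eta=1/(4C_2D^3)$, so that $C_2D^2\eta\|d\,\uv\|^2\le X/4$. We insert the result in Lemma~\ref{L-wall} and absorb $X/2$. Since $\|\uv\|_\om+[p_j]_0\le C\|\uv\|$, we obtain~\eqref{weighted} for the union of the two families of drifts, after multiplying the weights by positive constants.
\end{proof}

\subsection{Operators that almost commute with the transport}

In the sequel, $\Zv_j=\Kv\Yv_j$ and $w_j$ ($1\le j\le J$) are those furnished by Proposition~\ref{P-weighted}. For a linear mapping $G$ from $\Hv$ into a Hilbert space, $\hs{G}^2=\sum_k\|G\gv_k\|^2$ denotes the squared Hilbert-Schmidt norm. Here, $(\gv_k)$ is any orthonormal basis of $\Hv$.

\begin{propo}\label{P-commute}
There exist $c_0\in(0,1]$ and $c_1>0$ with the following property. Let $m\ge1$ and $s=c_0m^{-2}$. Let $G$ be a self-adjoint operator in $\Hv$, with range in $\Vv$, such that
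\[
\tfrac12\le\hs{G}\le1,\qquad\hs{\Av^{1/2}G}\le m .
\]
Then
\[
\eps:=\hs{1_\om G}+\max_{1\le j\le J}\hs{U_j(s)G-GU_j(s)}\ge c_1m^{-7}.
\]
\end{propo}

\begin{proof}
For the moment, let $s\in(0,1]$ be arbitrary. We can assume that $\eps\le1$. We will apply~\eqref{weighted} to the fields $\uv_k=G\gv_k\in\Vv$ and sum over $k$. Notice that $\sum_k\|\nabla\uv_k\|^2\le m^2$. In the last three steps, $j$ is fixed and omitted, and $U=U_j(s)$.

\smallskip
\textsc{$\bullet$ The left hand side.} By H\"older's inequality and~\eqref{Hardy},
\[
\frac14\le\sum_k\|\uv_k\|^2\le\Bigl(\sum_k\int_\Om d\,|\uv_k|^2\Bigr)^{2/3}\Bigl(\sum_k\|\uv_k/d\|^2\Bigr)^{1/3}
\le Cm^{2/3}\Bigl(\sum_k\int_\Om d\,|\uv_k|^2\Bigr)^{2/3}.
\]
Hence
\begin{equation}\label{c1}
\sum_k\int_\Om d\,|\uv_k|^2\ge\frac cm .
\end{equation}

\textsc{$\bullet$ The commutators.} For $\uv\in\Vv$, \eqref{comm-der} and~\eqref{U-bounds} give
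\[
s\,\cC(\Zv,w;\uv)=\int_\Om w\,|U\uv|^2-\int_\Om w\,|\uv|^2+O(s^2\|\uv\|\,\|\nabla\uv\|).
\]
The sum $\sum_k\int_\Om w|G\gv_k|^2$ is the trace of a trace class operator, so it does not change if $(\gv_k)$ is replaced by the orthonormal basis $(U\gv_k)$. Moreover,
\[
\Bigl|\sum_k\int_\Om w\left(|UG\gv_k|^2-|GU\gv_k|^2\right)\Bigr|\le C\hs{UG-GU}\hs{G}\le C\eps .
\]
We deduce that
\begin{equation}\label{c2}
\Bigl|\sum_k\cC(\Zv,w;\uv_k)\Bigr|\le C\left(\frac\eps s+sm\right).
\end{equation}

\textsc{$\bullet$ The pressure in $\om_0$.} For $\uv\in\Vv$, integration of~\eqref{inviscid} and~\eqref{U-bounds} show that
\[
\|U\uv-\uv+s(\Zv\cdot\nabla)\uv+s\nabla p[\uv]\|_{\Hv^{-1}(\om_0)}\le Cs^2\|\nabla\uv\|.
\]
We also have $\|(\Zv\cdot\nabla)\uv\|_{\Hv^{-1}(\om_0)}\le C\|\uv\|_\om$ and, by the Ne\v{c}as inequality, $[p]_0\le C\|\nabla p\|_{\Hv^{-1}(\om_0)}$. Thus,
\[
[\,p[\uv]\,]_0\le\frac Cs\left(\|U\uv\|_\om+\|\uv\|_\om\right)+Cs\|\nabla\uv\|.
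\]
Since $\hs{1_\om UG}\le\hs{1_\om GU}+\hs{UG-GU}\le\eps$, we obtain
\begin{equation}\label{c3}
\Bigl(\sum_k[\,p[\uv_k]\,]_0^2\Bigr)^{1/2}\le C\left(\frac\eps s+sm\right).
\end{equation}

\textsc{$\bullet$ The pressure on $\Gamma$.} For $\uv\in\Vv$, put $\pi_s=\int_0^sp[U(\sigma)\uv]\,d\sigma\in H^2(\Om)$. By~\eqref{slip} and Poincar\'e's inequality on each component of $\Gamma$, one has $[\pi_s]_\Gamma\le C\|U\uv\|_\Gamma$. By~\eqref{U-bounds}, one has $\|\pi_s-s\,p[\uv]\|_{H^1}\le Cs^2\|\nabla\uv\|$. Hence
\[
[\,p[\uv]\,]_\Gamma\le\frac Cs\|U\uv\|_\Gamma+Cs\|\nabla\uv\|.
\]
At this point the no-slip condition helps. The field $GU\gv_k$ belongs to $\Vv$, so $U\uv_k$ has the same trace on $\Gamma$ as $\rv_k:=(UG-GU)\gv_k$. We have $\sum_k\|\rv_k\|^2\le\eps^2$ and, by~\eqref{U-bounds}, $\sum_k\|\rv_k\|_{\Hv^1}^2\le Cm^2$. The trace inequality $\|\rv\|_\Gamma^2\le C\|\rv\|\,\|\rv\|_{\Hv^1}$ then yields $\sum_k\|U\uv_k\|_\Gamma^2\le C\eps m$, and
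\begin{equation}\label{c4}
\Bigl(\sum_k[\,p[\uv_k]\,]_\Gamma^2\Bigr)^{1/2}\le C\left(\frac{(\eps m)^{1/2}}s+sm\right).
\end{equation}

Since $\eps\le(\eps m)^{1/2}$, estimates~\eqref{weighted} and~\eqref{c1}--\eqref{c4} and the Cauchy-Schwarz inequality lead to
\[
\frac1m\le C_3\left(\frac{(\eps m)^{1/2}}s+sm\right)
\]
for some $C_3\ge1$ independent of $s$ and $m$. With $c_0=1/(2C_3)$ and $s=c_0m^{-2}$, this gives $(\eps m)^{1/2}\ge c_0^2m^{-3}$, which is the desired bound.
\end{proof}

\section{The upper bound: Theorems~\ref{T-upper} and~\ref{T-stab}}\label{Sec4}

We will first construct a sequence of stirring pulses that damps the solutions to a linear system. Then we will treat the nonlinear term as a perturbation.

Let $m$ be a large parameter and let us set
\[
s=c_0m^{-2},\qquad h=m^{-41},\qquad L\uv=\Av\uv+h^{-1}\Pv(\uv1_\om).
\]
The operator $L$ is self-adjoint and positive, with $\|L^{1/2}\uv\|^2=\|\nabla\uv\|^2+h^{-1}\|\uv\|_\om^2$ for $\uv\in\Vv$. We fix a nonnegative $\rho\in C_c^\infty(0,1)$ of integral $1$ and put $\theta(t)=(s/h)\rho(t/h)$. It is convenient to add the index $j=0$, with $\Yv_0=\Zv_0=\ov$, $B_0=0$ and $U_0(s)=\Id$.

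For $0\le j\le J$, we define $W_j\uv_0:=\uv(h)$, where
\begin{equation}\label{pulse}
\uv_t+L\uv+\theta(t)B_j\uv=\ov\ \hbox{ in }(0,h),\qquad\uv(0)=\uv_0 .
\end{equation}
In particular, $W_0=e^{-hL}$. All the $W_j$ are contractions in $\Hv$, because
\begin{equation}\label{energy}
\|\uv_0\|^2-\|W_j\uv_0\|^2=2\int_0^h\|L^{1/2}\uv\|^2\,dt .
\end{equation}
The constants below are independent of $m$. The following lemma compares one viscous pulse with the inviscid one, in spite of the boundary layer caused by~\eqref{slip}.

\begin{lemma}\label{L-pulse}
For all $\uv_0\in\Vv$ and $0\le j\le J$, one has
\[
\|W_j\uv_0-U_j(s)\uv_0\|^2\le Ch^{2/5}\|\nabla\uv_0\|^2+Ch^{-3/5}\left(\|\uv_0\|^2-\|W_j\uv_0\|^2\right).
\]
\end{lemma}

\begin{proof}
We omit $j$. Let $\uv$ solve~\eqref{pulse} and put $M=\|\nabla\uv_0\|$ and $\hat\uv(t)=U(\int_0^t\theta)\uv_0$. Then $\hat\uv_t+\theta B\hat\uv=\ov$, $\hat\uv(h)=U(s)\uv_0$ and $\|\hat\uv(t)\|_{\Hv^1}\le CM$.

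Let $\Pi$ be the spectral projector of $\Av$ associated to the eigenvalues not larger than $h^{-2}$, and let $\Pi^\perp=\Id-\Pi$. By~\eqref{frac},
\begin{equation}\label{Pi}
\|\Pi^\perp\wv\|\le Ch^{2/5}\|\wv\|_{\Hv^1},\qquad\|\nabla\Pi\wv\|\le Ch^{-3/5}\|\wv\|_{\Hv^1}\qquad\forall\wv\in\Hv\cap\Hv^1(\Om).
\end{equation}
The function $\rv=\uv-\Pi\hat\uv$ takes values in $\Vv$ and satisfies
\[
\frac12\frac{d}{dt}\|\rv\|^2=-(\nabla\uv,\nabla\rv)-h^{-1}(\uv1_\om,\rv)-\theta\,(B\uv-\Pi B\hat\uv,\rv).
\]
The first term on the right is at most $(\nabla\uv,\nabla\Pi\hat\uv)\le Ch^{-3/5}M\|\nabla\uv\|$. Since $B$ is skew-symmetric on $\Hv\cap\Hv^1(\Om)$,
\[
(B\uv-\Pi B\hat\uv,\rv)=(B\uv,\Pi^\perp\hat\uv)+(B\hat\uv,\Pi^\perp\uv)-(B\hat\uv,\Pi^\perp\hat\uv).
\]
By~\eqref{Pi}, this is $O(h^{2/5}M(M+\|\nabla\uv\|))$. As $0\le\theta\le C/h$, we find that
\begin{align*}
\frac{d}{dt}\|\rv\|^2&\le Ch^{-3/5}\left(M^2+\|\nabla\uv\|^2\right)+h^{-1}\|\uv\|_\om^2+h^{-1}\|\rv\|^2\\
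&\le Ch^{-3/5}\left(M^2+\|L^{1/2}\uv\|^2\right)+h^{-1}\|\rv\|^2 .
\end{align*}
Finally, $\|\rv(0)\|+\|\Pi^\perp\hat\uv(h)\|\le Ch^{2/5}M$. The result follows from Gronwall's Lemma on $(0,h)$ and~\eqref{energy}.
\end{proof}

We now average over the pulses. For a self-adjoint Hilbert-Schmidt operator $F$ in $\Hv$, let us set
\[
\cT F:=\frac1{J+1}\sum_{j=0}^J(W_jW_0)\,F\,(W_jW_0)^* .
\]
This is again a self-adjoint Hilbert-Schmidt operator.

\begin{lemma}\label{L-gap}
If $m$ is sufficiently large, then $\hs{\cT F}^2\le(1-hm^2)\hs{F}^2$ for all such $F$.
\end{lemma}

\begin{proof}
Suppose that $\hs{F}=1$ and $\hs{\cT F}^2>1-hm^2$. Let us put $G=W_0FW_0$ and $G_j=W_jGW_j^*$, so that $\cT F$ is the mean of the $G_j$. We will see that $G$ contradicts Proposition~\ref{P-commute}. First, $G$ is self-adjoint, its range lies in $\Vv$ and
\[
1\ge\hs{G}^2\ge\hs{\cT F}^2>1-hm^2\ge\tfrac14 .
\]

The inequality $2xe^{-2x}\le1-e^{-2x}$ and the spectral theorem give $2h\|L^{1/2}W_0\wv\|^2\le\|\wv\|^2-\|W_0\wv\|^2$ for all $\wv\in\Hv$. Taking $\wv=FW_0\gv_k$ and summing over $k$, we get $2h\hs{L^{1/2}G}^2\le1-\hs{G}^2\le hm^2$. Hence
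\begin{equation}\label{g1}
\hs{\Av^{1/2}G}\le m,\qquad\hs{1_\om G}\le h^{1/2}m .
\end{equation}

Next, we use the variance identity
\[
\frac1{J+1}\sum_{j=0}^J\left[\left(1-\hs{G_j}^2\right)+\hs{G_j-\cT F}^2\right]=1-\hs{\cT F}^2<hm^2 ,
\]
in which all terms are nonnegative. Since $\hs{G_j}\le\hs{W_jG}$, it implies
\begin{equation}\label{g2}
\hs{G_j-G_0}\le Ch^{1/2}m,\qquad\hs{G}^2-\hs{W_jG}^2\le Chm^2\qquad(0\le j\le J).
\end{equation}

We apply Lemma~\ref{L-pulse} to $G\gv_k$ and sum over $k$. By~\eqref{g1} and~\eqref{g2}, we obtain $\hs{(W_j-U_j(s))G}\le Ch^{1/5}m$. As $G$ is self-adjoint, the same bound holds for $G(W_j-U_j(s))^*$. Therefore,
\[
\hs{G_j-U_j(s)GU_j(s)^*}\le Ch^{1/5}m\qquad(0\le j\le J).
\]
Using this for $j$ and for $0$, together with~\eqref{g2}, we deduce that
\[
\hs{U_j(s)G-GU_j(s)}=\hs{U_j(s)GU_j(s)^*-G}\le Ch^{1/5}m .
\]
Proposition~\ref{P-commute} now gives $c_1m^{-7}\le Ch^{1/5}m=Cm^{-36/5}$, which is false for large $m$.
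\end{proof}

\begin{propo}\label{P-linear}
Let $\Ev$ be the space spanned by $\Yv_1,\dots,\Yv_J$, endowed with any norm. For all large $m$, there exist $t_*\in(0,Cm^{-2}\log m]$ and $\Yv\in C_c^\infty((0,t_*);\Ev)$, with
\begin{equation}\label{Y-bounds}
\|\Yv(t)\|_\Ev\le Cm^{39},\qquad\|\Yv_t(t)\|_\Ev\le Cm^{80},
\end{equation}
such that, for every $\uv_0\in\Hv$, the solution to
\begin{equation}\label{linear}
\uv_t+L\uv+\Pv((\Kv\Yv\cdot\nabla)\uv)=\ov,\qquad\uv(0)=\uv_0
\end{equation}
satisfies $\|\uv(t_*)\|\le\frac16\|\uv_0\|$.
\end{propo}

\begin{proof}
By the min-max principle, the $k$-th eigenvalue of $L$ is at least that of the Dirichlet Laplacian in $\Lv^2(\Om)$, hence at least $ck^{2/N}$. Thus, $\hs{W_0^2}^2=\tr e^{-4hL}\le Ch^{-3/2}$.

Let $n\ge1$ and consider the $(J+1)^n$ products $\Phi=(W_{j_n}W_0)\cdots(W_{j_1}W_0)$. The mean of the operators $\Phi W_0^2\Phi^*$ is $\cT^n(W_0^2)$. In view of Lemma~\ref{L-gap}, the mean of the numbers $\hs{W_0\Phi W_0}^2$ is
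\[
\tr\left(W_0^2\,\cT^n(W_0^2)\right)\le(1-hm^2)^{n/2}\hs{W_0^2}^2\le Ch^{-3/2}e^{-nhm^2/2}.
\]
This is at most $1/36$ for some $n\le C(hm^2)^{-1}\log m$. For this $n$, at least one of the products $W_0\Phi W_0$ has Hilbert-Schmidt norm, and hence operator norm, at most $1/6$.

Let us write this product as $W_{i_{2n+1}}\cdots W_{i_0}$. We put $t_*=(2n+2)h$ and
\[
\Yv(t)=\theta(t-kh)\,\Yv_{i_k}\quad\hbox{for }kh\le t\le(k+1)h,\quad0\le k\le2n+1 .
\]
Then the solution to~\eqref{linear} satisfies $\uv(t_*)=W_0\Phi W_0\uv_0$. The bounds~\eqref{Y-bounds} follow from $|\theta|\le Cs/h$ and $|\theta'|\le Cs/h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-stab}]
Let us take $m=\mu^{9/16}$ and $\kappa=h^{-1}=m^{41}\le\mu^{24}$. Let $t_*$ and $\Yv$ be furnished by Proposition~\ref{P-linear}, and let us extend $\Yv$ periodically. If $\mu_0$ is large enough, then $t_*\le C\mu^{-9/8}\log\mu\le1/\mu$.

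Since $\Yv$ is divergence-free and supported in $\om$, the field $\yv=\uv+\Yv$ solves~\eqref{LA}, \eqref{feedback} if and only if
\begin{equation}\label{closed}
\uv_t+L\uv+\Pv((\Kv\Yv\cdot\nabla)\uv)=-\Pv((\Kv\uv\cdot\nabla)\uv),\qquad\uv(0)=\yv_0 .
\end{equation}
This is the Leray-$\alpha$ system with an additional smooth divergence-free drift and a bounded nonnegative damping term. The proof of~\cite[Proposition~1]{AFS} applies and gives a unique global solution, with
\begin{equation}\label{closed-energy}
\|\uv(t)\|^2+2\int_0^t\|\nabla\uv\|^2\,dt'\le\|\yv_0\|^2\qquad\forall t\ge0 .
\end{equation}
The evolution operators of~\eqref{linear} are contractions in $\Hv$. Hence Duhamel's formula, \eqref{filter} and~\eqref{closed-energy} yield
\[
\|\uv(t_*)\|\le\frac16\|\yv_0\|+C\int_0^{t_*}\|\uv\|\,\|\nabla\uv\|\,dt\le\left(\frac16+Ct_*^{1/2}\|\yv_0\|\right)\|\yv_0\|\le\frac13\|\yv_0\|,
\]
provided that $\|\yv_0\|\le c\,\mu^{1/2}$ with $c\le1$ sufficiently small. The argument can be repeated on each period, and $\|\uv(t)\|$ is nonincreasing. Consequently,
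\[
\|\uv(t)\|\le3^{1-t/t_*}\|\yv_0\|\le3e^{-\mu t}\|\yv_0\|.
\]
Finally, $\|\uv(t)\|\le\mu^{1/2}\le m$. From~\eqref{feedback}, \eqref{filter} and~\eqref{Y-bounds}, we get
\[
\|\vv(t)\|_\om\le C\left(m^{80}+m^{39}+(m+m^{39})m^{39}+m^{42}\right)\le Cm^{80}=C\mu^{45}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-upper}]
Let us first assume that $\nu=1$ and $T\le1$. We put $R=\|\yv_0\|$ and
\[
\mu=M\left(R+\frac1T\right)^2,\qquad M=\max\{\mu_0,\ c^{-2},\ 12,\ 8C_*\},
\]
where $\mu_0$ and $c$ are as in Theorem~\ref{T-stab} and $C_*$ is as in Lemma~\ref{L-local}. Then Theorem~\ref{T-stab} applies to $\yv_0$ and $t_*\le T/4$. We use the feedback~\eqref{feedback} up to a time $t_1\in[T/4,T/2]$ that is an integer multiple of $t_*$. Since $\Yv(t_1)=\ov$ and $\mu T\ge M(R+1/T)$, we have
\[
\|\yv(t_1)\|\le3R\,e^{-MR/4}e^{-M/(4T)}\le e^{-2C_*/T}.
\]
By Lemma~\ref{L-local}, a control of norm at most $1$ drives this state to zero at time $t_1+T/2\le T$. Afterwards, we take $\vv=\ov$. The resulting null control has norm at most $C\mu^{45}+1\le C(R+1/T)^{90}$.

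If $\nu=1$ and $T>1$, we drive the state to zero at time $1$ and extend the control by zero. This proves~\eqref{upper} for $\nu=1$.

For general $\nu$, we set
\[
\yv(\xv,t)=\nu\,\tilde\yv(\xv,\nu t),\qquad\vv(\xv,t)=\nu^2\,\tilde\vv(\xv,\nu t).
\]
Then $(\yv,\vv)$ solves~\eqref{LA} if and only if $(\tilde\yv,\tilde\vv)$ solves the same system on $(0,\nu T)$, with viscosity $1$, the same $\alpha$ and the initial state $\yv_0/\nu$. As $\|\vv\|_{\Lv^2(\om\times(0,T))}=\nu^{3/2}\|\tilde\vv\|_{\Lv^2(\om\times(0,\nu T))}$, the proof is complete.
\end{proof}

\section{The lower bound: Theorem~\ref{T-lower}}\label{Sec5}

The initial state will be a thin jet along the wall. Unless the velocity becomes large, neither viscosity nor transport can remove it in time $T$.

\begin{proof}[Proof of Theorem~\ref{T-lower}]
Let $\xv_0\in\Gamma\setminus\overline\om$. We choose a smooth field $\bv$, supported in the collar and away from $\overline\om$, with $\bv\cdot\ev=0$ and $\bv(\xv_0)\ne\ov$. We also fix a nonzero $\beta\in C^\infty_c(0,1)$. For small $\delta>0$, formula~\eqref{lift} shows that
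\[
\psiv=\delta^{-1/2}\beta'(d/\delta)\,\bv+\delta^{1/2}\beta(d/\delta)\,\tilde\bv
\]
is a divergence-free field in $C_c^\infty(\Om\setminus\overline\om)^N$. It is supported in $\{d<\delta\}$ and satisfies
\[
c\le\|\psiv\|\le C,\qquad\|\Delta\psiv\|\le C\delta^{-2},\qquad
|(\zv\cdot\nabla)\psiv|\le C\delta^{-1/2}\left(|\zv|+\delta^{-1}|\zv\cdot\ev|\right).
\]

Let $\zv=\Kv\yv$ with $\yv\in\Hv$. On $\Gamma$, we have $\zv=\ov$ and $\ev\cdot\nabla(\zv\cdot\ev)=\nabla\cdot\zv=0$. Thus, $\zv\cdot\ev\in H^2_0(\Om)$, and~\eqref{Hardy} and~\eqref{filter} give
\[
\|(\zv\cdot\nabla)\psiv\|\le C\delta^{1/2}\left(\|\zv/d\|+\|(\zv\cdot\ev)/d^2\|\right)\le C\delta^{1/2}\|\yv\|.
\]

Now, let $\yv_0=\psiv/\|\psiv\|$, let $\vv$ be any null control for $\yv_0$ and put $M=\max_{[0,T]}\|\yv(t)\|$. We use $\psiv$ as a test function in~\eqref{LA}. The control and the pressure disappear, and we obtain
\[
c\le(\yv_0,\psiv)=-\int_0^T\left[\nu(\yv,\Delta\psiv)+(\yv,(\zv\cdot\nabla)\psiv)\right]dt\le CT\left(\nu\delta^{-2}M+\delta^{1/2}M^2\right).
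\]
We take $\delta=\nu^{4/9}T^{2/9}$, which is small when $\nu\le1$ and $\nu T$ is small. With $\xi=\nu^{1/9}T^{5/9}M$, the last inequality becomes $c\le C(\xi+\xi^2)$. Hence $M\ge c\,\nu^{-1/9}T^{-5/9}$.

On the other hand, the energy estimate gives $M\le1+T^{1/2}\|\vv\|_{\Lv^2(\om\times(0,T))}$. If $T\le1$ and $\nu T$ is small enough, then $M\ge2$ and
\[
\|\vv\|_{\Lv^2(\om\times(0,T))}\ge\frac{M}{2T^{1/2}}\ge c\,\nu^{-1/9}T^{-19/18}.\qedhere
\]
\end{proof}

\section{Additional comments and questions}\label{Sec6}

\subsection{The role of the nonlinear term}\label{SecStokes}

If $\Om\setminus\overline\om\neq\emptyset$, Theorem~\ref{T-upper} becomes false when the term $(\zv\cdot\nabla)\yv$ is removed from~\eqref{LA}. This is seen by adapting a classical argument for the heat equation.

Let $\Psi_0$ be a smooth antisymmetric matrix field, compactly supported in $\Om\setminus\overline\om$, such that $\yv_0:=\nabla\cdot\Psi_0$ has norm $1$. Let $\Psi$ solve $\Psi_t=\nu\Delta\Psi$ in $\R^N$ with $\Psi(0)=\Psi_0$. Let $\chi\in C_c^\infty(\Om\setminus\overline\om)$ be equal to $1$ near $\supp\Psi_0$. The field $\psiv=\nabla\cdot(\chi\Psi)$ is divergence-free and vanishes in $\om$ and near $\Gamma$. The Gaussian bounds give $\|\psiv_t-\nu\Delta\psiv\|\le C\nu e^{-c/(\nu T)}$ in $(0,T)$.

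Testing the controlled Stokes system with $\psiv(T-t)$, we see that every null control satisfies
\[
\tfrac12\le(\yv_0,\psiv(T))\le Ce^{-c/(\nu T)}\left(1+\|\vv\|_{\Lv^2(\om\times(0,T))}\right)
\]
when $T\le1$ and $\nu T$ is small. The linear cost is thus at least $c\,e^{c/(\nu T)}$.

\subsection{The optimal exponents}

The exponent $90$ results from several rough steps, mainly the trace estimate~\eqref{c4} and the treatment of the boundary layer in Lemma~\ref{L-pulse}. We do not know whether $\log\cK(\nu,T)/\log(1/\nu)$ has a limit as $\nu\to0^+$ for fixed $T$. The analogous question as $T\to0^+$ is open too. Notice also that Theorem~\ref{T-lower} does not say how the cost must grow with $\|\yv_0\|$ when $\nu$ and $T$ are fixed.

\subsection{The limit as $\alpha\to0^+$}

The exponents in Theorems~\ref{T-upper}--\ref{T-stab} are independent of $\alpha$, but the constants produced by the proofs are not. As $\alpha\to0^+$, the drift $\Kv\Yv$ converges to $\Yv$, which vanishes outside $\om$, and the action at a distance is lost. Therefore, our results do not contain the uniform local estimates of~\cite{AFS}, and they give no bound for the Navier-Stokes equations. It would be very interesting to know whether the global controllability established in~\cite{HLZ,LLWZ} can be achieved at polynomial cost.

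\subsection{Other targets and other controls}

The stirring used here destroys every flow outside $\om$, so the method is tied to the target $\ov$. Polynomial bounds for exact controllability to nonzero trajectories remain open. The same is true for boundary controls and for controls with vanishing components, since the feedback~\eqref{feedback} uses all the components of an interior force.

\begin{thebibliography}{99}

\bibitem{AS} A.\,A. Agrachev and A.\,V. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{AFS} F.\,D. Araruna, E. Fern\'andez-Cara and D.\,A. Souza, Uniform local null control of the Leray-$\alpha$ model, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 1181--1202; arXiv:2402.06307.

\bibitem{ArFS} R.\,K.\,C. Ara\'ujo, E. Fern\'andez-Cara and D.\,A. Souza, On the uniform controllability of the inviscid and viscous Burgers-$\alpha$ systems, arXiv:2006.05335.

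\bibitem{BP} J.\,A. B\'arcena-Petisco, Uniform controllability of a Stokes problem with a transport term in the zero-diffusion limit, \emph{SIAM J. Control Optim.} 58 (2020), 1597--1625.

\bibitem{Bekka} M.\,E.\,B. Bekka, Amenable unitary representations of locally compact groups, \emph{Invent. Math.} 100 (1990), 383--401.

\bibitem{CSL} F.\,W. Chaves-Silva and G. Lebeau, Spectral inequality and optimal cost of controllability for the Stokes system, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1137--1162.

\bibitem{CHOT} A. Cheskidov, D.\,D. Holm, E. Olson and E.\,S. Titi, On a Leray-$\alpha$ model of turbulence, \emph{Proc. R. Soc. A} 461 (2005), 629--649.

\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v{s}, Diffusion and mixing in fluid flow, \emph{Ann. of Math.} 168 (2008), 643--674.

\bibitem{Coron} J.-M. Coron, On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 35--75.

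\bibitem{CF} J.-M. Coron and A.\,V. Fursikov, Global exact controllability of the 2D Navier-Stokes equations on a manifold without boundary, \emph{Russian J. Math. Phys.} 4 (1996), 429--448.

\bibitem{CG} J.-M. Coron and S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, \emph{Asymptot. Anal.} 44 (2005), 237--257.

\bibitem{CMS} J.-M. Coron, F. Marbach and F. Sueur, Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.} 22 (2020), 1625--1673.

\bibitem{FM} H. Fujita and H. Morimoto, On fractional powers of the Stokes operator, \emph{Proc. Japan Acad.} 46 (1970), 1141--1143.

\bibitem{Galdi} G.\,P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier-Stokes Equations. Steady-State Problems}, 2nd ed., Springer, New York, 2011.

\bibitem{GG} O. Glass and S. Guerrero, On the uniform controllability of the Burgers equation, \emph{SIAM J. Control Optim.} 46 (2007), 1211--1238.

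\bibitem{GL} S. Guerrero and G. Lebeau, Singular optimal control for a transport-diffusion equation, \emph{Comm. Partial Differential Equations} 32 (2007), 1813--1836.

\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, Global controllability of the Navier-Stokes equations with a scalar control, arXiv:2612.48905.

\bibitem{HLZ} F. Huang, Z. Liu and Y. Zhuo, Global controllability of the Navier-Stokes equations with no-slip walls, arXiv:2612.21185.

\bibitem{IP} O.\,Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} 2003, no.~16, 883--913.

\bibitem{KNRT} K. Koike, V. Nersesyan, M. Rissel and M. Tucsnak, Relaxation enhancement by controlling incompressible fluid flows, arXiv:2506.22233.

\bibitem{Kumar} A. Kumar, Almost anomalous dissipation in advection-diffusion of a divergence-free passive vector, arXiv:2409.15000.

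\bibitem{Leray} J. Leray, Sur le mouvement d'un liquide visqueux emplissant l'espace, \emph{Acta Math.} 63 (1934), 193--248.

\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang and P. Zhang, Small time global controllability of Navier-Stokes equations, arXiv:2612.24492.

\bibitem{Luo} D. Luo, Enhanced dissipation for stochastic Navier-Stokes equations with transport noise, arXiv:2111.12931.

\bibitem{Marbach} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\bibitem{Miller} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, \emph{J. Differential Equations} 204 (2004), 202--226.

\bibitem{Xiang} S. Xiang, Small-time local stabilization of the two dimensional incompressible Navier-Stokes equations, arXiv:2010.13696.

\end{thebibliography}

\end{document}
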